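# Spontaneous correlation in multivariate COGARCH(1, 1) processes

Claude

*Autonomous unpublished manuscript*

Multivariate COGARCH(1, 1) processes are studied whose specification contains no dependence between the components. The coefficient matrices are diagonal with positive ARCH coefficients, the driving Lévy process has independent components and a finite moment of some order, and each component has a stationary version. We ask whether an initial correlation must fade away, and show that it need not.

An exponent computed from pairs of univariate stationary laws makes the product law the only stationary distribution when it is negative, and rules out global convergence to that law when it is positive. For a scalar ARCH matrix we obtain, apart from borderline cases, a trichotomy between decoupling, several stationary distributions and explosion from suitable initial values. One bivariate example has exactly three ergodic stationary distributions, all with finite fourth moments, and an arbitrarily small off-diagonal intercept selects one of the two correlated ones. For identically distributed noise components with jumps, non-uniqueness always occurs near the boundary of stationarity, in an asymptotic wedge that does not depend on the Lévy measure.

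## 1. Introduction

The multivariate COGARCH(1, 1) process (MUCOGARCH, for short) was introduced by Stelzer [9] as an extension of the univariate model of [5]. It is the solution of

$$\mathrm dG_t=V_{t-}^{1/2}\,\mathrm dL_t,\tag{1.1}$$

$$\mathrm dV_t=\big(B(V_{t-}-C)+(V_{t-}-C)B^*\big)\,\mathrm dt+AV_{t-}^{1/2}\,\mathrm d[L,L]^{\mathfrak d}_t\,V_{t-}^{1/2}A^*.\tag{1.2}$$

Here $L$ is a Lévy process in $\mathbb R^d$, $[L,L]^{\mathfrak d}$ is the jump part of its quadratic variation, $A$ and $B$ are $d\times d$ matrices and $C$ is positive definite. We call $V$ the volatility process.

Suppose that $A,B,C$ are diagonal and that the components of $L$ are independent. If $V_0$ is diagonal, then (1.2) describes $d$ unrelated assets. If each has a stationary distribution, their product $\pi$ is stationary for $V$. Nothing in this model creates correlation, and the drift damps every off-diagonal entry. *Can a correlation, once present, nevertheless sustain itself for ever?*

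The question is suggested by Example 4.2 of [9], which leaves the limiting behaviour from a non-diagonal initial value undecided, and notes that the off-diagonal entries vanish in $L^2$ under the second-order assumptions of that paper. The closest later work is by Stelzer and Vestweber [10]. They prove uniqueness of the stationary distribution and geometric ergodicity under drift conditions, irreducibility and aperiodicity. They verify the last two for invertible $A$ and compound Poisson noise with a suitable absolutely continuous component. Discrete-time results of the same kind are in [4]. These results do not apply here, since the jumps of $L$ lie on the coordinate axes and the diagonal matrices are absorbing. To the best of our knowledge, no MUCOGARCH process with more than one stationary distribution has been exhibited before.

We show that correlation can sustain itself and determine when it does. For scalar $A$ the answer is given by two exponents. The first, $\Lambda$, is the growth rate of an infinitesimal covariance. The second, $\Gamma$, is an explicit growth rate for large volatility matrices. If both are negative, the assets decouple from every initial value. If $\Gamma<0<\Lambda$, there are additional, correlated stationary distributions. If $\Gamma>0$, the volatility can explode, although every asset is stable on its own. The criterion involving $\Lambda$ alone holds for all positive diagonal $A$. The borderline cases $\Lambda=0$ and $\Gamma=0$ are not treated.

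Testing an invariant set by a transversal growth rate is a familiar idea. It underlies blowout bifurcations [7] and stochastic persistence [2, 8], and our occupation measure argument is borrowed from the latter theory. The local stability argument is of the usual stable manifold type [1]. The main new ingredients are a Lyapunov function built from principal minors, the explosion criterion, and the evaluation of $\Lambda$ near the boundary of stationarity.

Section 2 fixes the notation and the model. Section 3 gives the criterion for decoupling. Section 4 treats scalar $A$: we first bound moments, then describe stationary distributions, and finally show that the new regimes occur. All proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Notation

The symmetric, positive semidefinite and positive definite $d\times d$ matrices are denoted by $\mathbb S_d$, $\mathbb S_d^+$ and $\mathbb S_d^{++}$, and $\le$ is the semidefinite order. We write $X^*$ for the transpose, $\|X\|$ for the operator norm, $X^{1/2}$ for the positive semidefinite square root and $e_1,\dots,e_d$ for the unit vectors. The letter $K$ denotes a finite constant that may change from line to line.

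For each $V_0\ge C$, equation (1.2) has a unique solution. It satisfies $V_t\ge C$ and is a weak Feller Markov process ([9], Corollary 3.4 and Theorem 4.4). Its transition kernels are denoted by $P_t$. Initial values satisfy $V_0\ge C$ and are deterministic, unless the process is started in a stationary distribution.

### 2.2. The diagonal model

Let $S^k_t=\sum_{u\le t}(\Delta L^k_u)^2$, where $L^k$ is the $k$th component of $L$. This is a driftless subordinator. Denote its Lévy measure by $\nu_k$, put $S=\sum_kS^k$ and define

$$\psi_k(y)=\int_0^\infty\log(1+ys)\,\nu_k(\mathrm ds),\qquad y\ge0.$$

The following assumption is in force throughout.

***Assumption 2.1.*** *We have $d\ge2$ and*

$$A=\operatorname{diag}(a_1,\dots,a_d),\qquad B=-\tfrac12\operatorname{diag}(\beta_1,\dots,\beta_d),\qquad C=\operatorname{diag}(c_1,\dots,c_d)$$

*with $a_i,\beta_i,c_i>0$. The components of $L$ are independent, $E\|L_1\|^\varepsilon<\infty$ for some $\varepsilon>0$, and*

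$$\gamma_i:=\psi_i(a_i^2)-\beta_i<0,\qquad i=1,\dots,d.$$

The $S^k$ have no common jumps, and $[L,L]^{\mathfrak d}=\operatorname{diag}(S^1,\dots,S^d)$. By uniqueness of solutions, a block diagonal initial value gives a block diagonal solution whose blocks are independent MUCOGARCH volatilities. A block of size one solves

$$\mathrm dv_t=-\beta_i(v_{t-}-c_i)\,\mathrm dt+a_i^2v_{t-}\,\mathrm dS^i_t.\tag{2.1}$$

The condition $\gamma_i<0$ is necessary and sufficient for (2.1) to have a stationary distribution [5]. That distribution is then unique, and the difference of any two solutions decays a.s. at the exponential rate $\gamma_i$.

Let $v_1,\dots,v_d$ be independent random variables with these stationary distributions, and let $\pi$ be the law of $\operatorname{diag}(v_1,\dots,v_d)$. We write $D$ for the solution of (1.2) with $D_0=C$. It is diagonal and converges in distribution to $\pi$.

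## 3. Decoupling of the components

***Definition 3.1.*** *A path of $V$* decouples *if $\|V_t-D_t\|\to0$ exponentially fast.*

For $i\ne j$, put $q_{ij}=\sqrt{v_i}/(\sqrt{v_i}+\sqrt{v_j})$ and

$$\Lambda_{ij}=E\big[\psi_i(a_ia_jq_{ij})+\psi_j(a_ia_jq_{ji})\big]-\frac{\beta_i+\beta_j}{2},\qquad \Lambda=\max_{i<j}\Lambda_{ij}.\tag{3.1}$$

These numbers involve only univariate stationary laws.

**Theorem 3.2.** (i) *Let $\Lambda<0$. From every initial value, $V$ decouples with positive probability, and almost surely it either decouples or satisfies $\|V_t\|\to\infty$. The only stationary distribution is $\pi$.*

(ii) *Let $\Lambda_{ij}>0$. If $V_{ij,0}=V_{ji,0}\neq0$ and all other off-diagonal entries of $V_0$ vanish, then $V_t$ does not converge in distribution to $\pi$.*

***Remark 3.3.*** (i) The stationarity condition (4.3) of [9], with the identity as diagonalizing matrix, reads $\sum_k\psi_k(\max_ia_i^2)<\min_i\beta_i$. It implies $\Lambda<0$, and hence uniqueness.

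(ii) The moment theory of [9] assumes that $\int s\,\nu_k(\mathrm ds)=\sigma_L$ does not depend on $k$. If also $\sigma_La_i^2<\beta_i$ for all $i$, then $\Lambda_{ij}\le\sigma_La_ia_j-(\beta_i+\beta_j)/2<0$. Moreover, $E(V_t)$ is bounded by [9], Theorem 4.8. So $V$ decouples a.s. from every initial value, without any second moment of $V$ being required. Example 4.6 shows that equality of the jump variances cannot be dropped here.

## 4. The volatility process with a scalar ARCH matrix

*Throughout this section, $A=\alpha I_d$ with $\alpha>0$.* This does not restrict the univariate volatilities (2.1), because the $\nu_k$ may differ.

### 4.1. Moment bounds

Let $u$ range over the unit eigenvectors of $B$, write $\beta(u)=-2u^*Bu$, and define, for $p>0$,

$$\Gamma=\max_u\Big\{\sum_k\psi_k(\alpha^2u_k^2)-\beta(u)\Big\},$$

$$\Gamma_p=\sup_u\Big\{\sum_k\int\big((1+\alpha^2u_k^2s)^p-1\big)\nu_k(\mathrm ds)-p\beta(u)\Big\}.$$

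The moment condition in Assumption 2.1 gives $\Gamma_p/p\to\Gamma$ as $p\downarrow0$. Thus $\Gamma<0$ implies $\Gamma_p<0$ for small $p$.

**Theorem 4.1.** *If $\Gamma_p<0$, then $\sup_tE\|V_t\|^p<\infty$ for every initial value, and every stationary distribution has a finite $p$th moment.*

***Remark 4.2.*** If the $\beta_i$ are distinct, the unit eigenvectors are $\pm e_i$. Then $\Gamma=\max_i\gamma_i$ is automatically negative. For integer $p$, the inequality $\Gamma_p<0$ is then exactly the condition of [5] for all $v_i$ to have a finite $p$th moment. So every stationary distribution inherits the finite integer moments of $\pi$.

### 4.2. Stationary distributions

**Theorem 4.3.** (i) *If $\Gamma<0$ and $\Lambda<0$, then $V$ decouples a.s. from every initial value.*

(ii) *Let $\Gamma<0<\Lambda$. Choose any collection of disjoint pairs $\{i,j\}$ with $\Lambda_{ij}>0$, and a sign for each pair. There is a stationary distribution under which, a.s., each chosen entry $V_{ij}$ is non-zero with the chosen sign and all other off-diagonal entries vanish.*

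(iii) *Let $\Gamma>0$. For every $\varepsilon>0$ there is an initial value from which $\|V_t\|\to\infty$ exponentially fast with probability at least $1-\varepsilon$.*

In particular, if the $\beta_i$ are distinct and $\Lambda\neq0$, the stationary distribution is unique if and only if $\Lambda<0$. We do not claim that (ii) lists all ergodic stationary distributions in general. For two assets with suitable finite activity noise, it does.

**Theorem 4.4.** *Let $d=2$, $\beta_1>\beta_2$ and $\Lambda>0$. Suppose that $\nu_1,\nu_2$ are finite and that $\nu_1$ is equivalent to Lebesgue measure on $(0,\infty)$. Then there are stationary distributions $\pi_+$ and $\pi_-$, carried by $\{V_{12}>0\}$ and $\{V_{12}<0\}$, such that*

$$P_t(V_0,\cdot)\to\pi_\pm\quad\text{in total variation whenever }\pm V_{12,0}>0.$$

*The stationary distributions are exactly the convex combinations of $\pi_-$, $\pi$ and $\pi_+$.*

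The next result shows that the product law also disappears under perturbation of the intercept.

**Theorem 4.5.** *Let $d=2$, $\beta_1\ne\beta_2$ and $\Lambda>0$. For small $\eta>0$, equation (1.2) with $C$ replaced by $C+\eta(e_1e_2^*+e_2e_1^*)$ has a stationary distribution. For any choice $\mu_\eta$ of these distributions, the family is tight as $\eta\downarrow0$, and every limit point is a stationary distribution of the diagonal model carried by $\{V_{12}>0\}$. Under the assumptions of Theorem 4.4, $\mu_\eta\to\pi_+$ weakly.*

By symmetry, the limit as $\eta\uparrow0$ in the last statement is $\pi_-$. The stationary law therefore jumps as $C_{12}$ passes through zero.

### 4.3. Occurrence of the regimes

Non-uniqueness does not require very heavy tails.

***Example 4.6.*** Let $d=2$, $\alpha=1$, $(\beta_1,\beta_2)=(1,1/5)$ and $(c_1,c_2)=(25,1)$. Let $L^1$ and $L^2$ be compound Poisson processes with rates $20$ and $4$ and centred normal jumps of variance $1/25$. We verify in Section 5.2.3 that $\Gamma_4<0<\Lambda$. Hence there are exactly three ergodic stationary distributions, and all have finite fourth moments.

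Adding independent Brownian motions so that $\operatorname{var}(L_1)=I_2$ does not change $V$. In stationarity, the Itô isometry then gives $\operatorname{var}(G_1-G_0)=E(V_0)$. The returns are thus positively correlated under $\pi_+$, uncorrelated under $\pi$ and negatively correlated under $\pi_-$.

Nor does non-uniqueness require different noise distributions.

**Theorem 4.7.** *Let $d=2$ and $\nu_1=\nu_2\neq0$. Fix $L$, $\alpha$ and $C$, and let $\beta_1,\beta_2$ decrease to $\psi_1(\alpha^2)$, so that $\gamma_1,\gamma_2\uparrow0$. Then*

$$\Lambda=\frac{6\gamma_1\gamma_2-\gamma_1^2-\gamma_2^2}{2|\gamma_1+\gamma_2|}+o(|\gamma_1+\gamma_2|).\tag{4.1}$$

The leading term involves neither $C$ nor any further feature of the Lévy measure. It is positive precisely in the wedge

$$3-2\sqrt2<\gamma_1/\gamma_2<3+2\sqrt2 .$$

**Corollary 4.8.** *Let $\nu_1=\dots=\nu_d\ne0$, and fix $\alpha$ and $C$. For a non-empty open set of $(\beta_1,\dots,\beta_d)$, there are at least*

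$$\sum_{k=0}^{\lfloor d/2\rfloor}\frac{d!}{k!\,(d-2k)!}$$

*mutually singular stationary distributions.*

***Example 4.9.*** Let all $\beta_i$ equal $\beta$ and all $\nu_k$ equal $\nu\neq0$, with corresponding function $\psi$. By strict concavity,

$$\Gamma=d\,\psi(\alpha^2/d)-\beta>\psi(\alpha^2)-\beta=\gamma_i .$$

For $\psi(\alpha^2)<\beta<d\,\psi(\alpha^2/d)$, identical stable assets can therefore explode together. Correlation exposes each asset to a share of every noise component, and this diversification raises the logarithmic growth rate of its volatility. As $d\to\infty$, the upper threshold increases to $\alpha^2\int s\,\nu(\mathrm ds)$, which is the threshold for $v_i$ to have a finite mean.

## 5. Proofs and auxiliary results

We use two standard properties of the driftless subordinator $S$. First, $P(S_T\le\varepsilon)>0$ for all $T,\varepsilon>0$. Second, since $S$ has a logarithmic moment, $\int_0^\infty\mathrm e^{-\varepsilon t}\,\mathrm dS_t<\infty$ a.s. for all $\varepsilon>0$.

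### 5.1. Proofs for Section 3

**Proof of Theorem 3.2(i).** *Step 1: linearization.* Put $H=V-D$ and $X=V^{1/2}-D^{1/2}$. For all $i,j$, including $i=j$, let $q_{ij}(D)=\sqrt{D_{ii}}/(\sqrt{D_{ii}}+\sqrt{D_{jj}})$. As $V,D\ge C$, we have $\|X\|\le K\|H\|$ by [9], Lemma 6.2. The identity $D^{1/2}X+XD^{1/2}=H-X^2$ gives

$$\big(V^{1/2}e_ke_k^*V^{1/2}-D^{1/2}e_ke_k^*D^{1/2}\big)_{ij}=\big(\delta_{ik}q_{ij}(D)+\delta_{jk}q_{ji}(D)\big)\big(H_{ij}-(X^2)_{ij}\big)+X_{ik}X_{jk}.$$

Let $\mathcal E^{ij}$ be the positive solution of

$$\mathrm d\mathcal E^{ij}_t=\mathcal E^{ij}_{t-}\Big(-\frac{\beta_i+\beta_j}{2}\mathrm dt+a_ia_j\big(q_{ij}(D_{t-})\,\mathrm dS^i_t+q_{ji}(D_{t-})\,\mathrm dS^j_t\big)\Big),\qquad\mathcal E^{ij}_0=1.$$

Variation of constants yields

$$H_{ij,t}=\mathcal E^{ij}_t\Big(H_{ij,0}+\sum_k\int_0^t(\mathcal E^{ij}_u)^{-1}\varrho_{ijk,u}\,\mathrm dS^k_u\Big),\qquad|\varrho_{ijk,u}|\le K\|H_{u-}\|^2.\tag{5.1}$$

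By the law of large numbers, $t^{-1}\log\mathcal E^{ii}_t\to\gamma_i$ a.s. We claim that $t^{-1}\log\mathcal E^{ij}_t\to\Lambda_{ij}$ a.s. for $i\ne j$.

To see this, extend the noise to negative times and replace $D$ by the stationary diagonal solution $\tilde D$, which is a shift-equivariant function of the past noise increments. The increments of $\log\mathcal E^{ij}$ over unit intervals then form a stationary ergodic sequence, with mean $\Lambda_{ij}$ by the compensation formula. The oscillations within these intervals are dominated by integrable i.i.d. variables. This proves the claim for $\tilde D$. The replacement changes $\log\mathcal E^{ij}_t$ by at most $K\int_0^\infty\|D_{u-}-\tilde D_{u-}\|\,\mathrm dS_u$, which is a.s. finite.

*Step 2: local stability.* Choose $\lambda>0$ such that all these limits are below $-\lambda$. There is a finite random variable $\Xi_0$ with

$$\mathcal E^{ij}_t/\mathcal E^{ij}_u\le\Xi_0\,\mathrm e^{-\lambda(t-u)+\lambda u/2}\qquad\text{for all }0\le u\le t\text{ and all }i,j.$$

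Let $h_t=\sup_{u\le t}\mathrm e^{\lambda u}\|H_u\|$. From (5.1) and $\int_0^\infty\mathrm e^{-\lambda u/2}\mathrm dS_u<\infty$ we obtain

$$h_t\le\Xi\,(h_0+h_{t-}^2),$$

where $\Xi\ge1$ is a.s. finite and does not depend on $V_0$. Suppose that $0<h_0\le1/(8\Xi^2)$. At a first time $\tau$ with $h_\tau\ge2\Xi h_0$, we would have $h_\tau\le\Xi h_0(1+4\Xi^2h_0)\le\frac32\Xi h_0$, which is impossible. So $h$ is bounded and $V$ decouples. Hence there is a $\delta>0$ such that $V$ decouples with probability at least $1/2$ whenever $\|V_0-C\|\le\delta$.

*Step 3: the global statement.* With $a=\max_ia_i$ and $\beta=\min_i\beta_i$, taking traces in (1.2) gives

$$\operatorname{tr}(V_T-C)\le\mathrm e^{a^2S_T}\big(\mathrm e^{-\beta T}\operatorname{tr}(V_0-C)+a^2S_T\operatorname{tr}C\big).$$

For any bounded set of initial values, we can thus choose $T$ and $\varepsilon$ such that $S_T\le\varepsilon$ implies $\|V_T-C\|\le\delta$.

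Let $g(V_0)$ be the probability of decoupling. Any two diagonal solutions merge exponentially fast, so the conditional probability of decoupling given the past up to time $t$ is $g(V_t)$. It follows that $g$ is bounded away from zero on bounded sets. By Lévy's zero–one law, $g(V_t)\to0$ along rational $t\to\infty$, a.s. on the event that $V$ does not decouple. By right continuity, $\|V_t\|\to\infty$ on that event.

A stationary process tends to infinity with probability zero. It therefore decouples a.s., and its law must be $\pi$. □

For part (ii) and for later use we need two lemmas.

**Lemma 5.1.** *If $X_0,X_1$ are identically distributed real random variables and $X_1-X_0\ge\zeta$ with $\zeta$ integrable, then $E\zeta\le0$.*

**Proof.** Truncate $X_0$ and $X_1$ at $\pm n$. The difference of the truncated variables has mean zero and is at least $-\zeta^-$. Now apply Fatou's lemma. □

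Let $d=2$ and $\bar\beta=(\beta_1+\beta_2)/2$. For $V\in\mathbb S_2^{++}$, put $R=V^{1/2}$ and

$$q_k(V)=\frac{R_{kk}}{\operatorname{tr}R},\qquad f(V)=\psi_1\big(a_1a_2q_1(V)\big)+\psi_2\big(a_1a_2q_2(V)\big)-\bar\beta.$$

The function $f$ is bounded and continuous, and $\int f\,\mathrm d\pi=\Lambda$. Since $V_{12}=R_{12}\operatorname{tr}R$, a jump of $S^k$ of size $s$ multiplies $V_{12}$ by $1+a_1a_2q_k(V)s$. Therefore

$$V_{12,t}=Z_tV_{12,0},\qquad Z_t=\mathrm e^{-\bar\beta t}\prod_{k=1}^2\prod_{u\le t}\big(1+a_1a_2q_k(V_{u-})\Delta S^k_u\big).\tag{5.2}$$

In particular, the sign of $V_{12}$ is preserved. The compensation formula gives

$$E\log Z_t=\int_0^tEf(V_u)\,\mathrm du.\tag{5.3}$$

**Lemma 5.2.** *Let $d=2$.*

(i) *If $V_{12,0}\ne0$ and the laws of $V_t$ are tight as $t\to\infty$, then $\limsup_{t\to\infty}t^{-1}\int_0^tEf(V_u)\,\mathrm du\le0$.*

(ii) *Every stationary distribution $\mu$ satisfies $\int f\,\mathrm d\mu=\Lambda\,\mu(V_{12}=0)$.*

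**Proof.** (i) By tightness and (5.2), $t^{-1}\log^+Z_t\to0$ in probability. For $t\ge1$ these variables are bounded in $L^2$, because $\log^+Z_t$ is dominated by the square integrable subordinator $\sum_k\sum_{u\le t}\log(1+a_1a_2\Delta S^k_u)$. Their means thus tend to zero, and (5.3) gives the assertion.

(ii) The sets $\{V_{12}=0\}$ and $\{V_{12}\ne0\}$ are invariant, and hence so are the restrictions of $\mu$ to them. The first restriction is a multiple of $\pi$. If the second is non-zero, normalize it and apply Lemma 5.1 to $\pm\log|V_{12}|$ at times $0$ and $1$. This gives $E\log Z_1=0$, so $f$ has integral zero under the second restriction. □

**Proof of Theorem 3.2(ii).** The block $\{i,j\}$ evolves on its own, so we may assume that $d=2$. Convergence to $\pi$ would imply tightness and $Ef(V_t)\to\Lambda_{ij}>0$, contradicting Lemma 5.2(i). □

### 5.2. Proofs for Section 4

Replacing $L$ by $\alpha L$, we assume that $\alpha=1$. Put

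$$\phi_t(V)=\mathrm e^{Bt}V\mathrm e^{Bt},\qquad J_{k,s}(V)=V+sV^{1/2}e_ke_k^*V^{1/2},$$

$$\mathcal GF(V)=\frac{\mathrm d}{\mathrm dt}F(\phi_t(V))\Big|_{t=0}+\sum_k\int\big(F(J_{k,s}(V))-F(V)\big)\nu_k(\mathrm ds).$$

The extended generator of $V$ is $\mathcal L=\mathcal G+\partial_Q$, where $\partial_Q$ is the derivative in the direction $Q=-(BC+CB)$. For the functions used below, $F(V_t)-\int_0^t\mathcal LF(V_u)\,\mathrm du$ is a local martingale, by the change of variables formula for processes of finite variation.

#### 5.2.1. Proofs for Section 4.1

The operator $\mathcal G$ makes sense on all of $\mathbb S_d^+$. Jumps do not change the range of a singular matrix, so that range is moved by the drift alone. We use this to construct a Lyapunov function one rank at a time.

For $I\subset\{1,\dots,d\}$, let $m_I(V)$ be the corresponding principal minor and $\beta_I=\sum_{i\in I}\beta_i$. For $r=1,\dots,d$ and $\kappa>0$, define

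$$m_r=\sum_{|I|=r}m_I,\qquad b_r=\sum_{|I|=r}\beta_I\frac{m_I}{m_r},\qquad\Phi_r=m_r^{p/r}\,\mathrm e^{\kappa b_r}.$$

We set $\Phi_r=0$ on matrices of rank less than $r$.

**Lemma 5.3.** *Let $\Gamma_p<0$. Then $\Phi_r$ and $\mathcal G\Phi_r$ are continuous on $\mathbb S_d^+$ and homogeneous of degree $p$, and both vanish on matrices of rank less than $r$. For large $\kappa$, we have $\mathcal G\Phi_r<0$ on all matrices of rank $r$.*

**Proof.** Both $\phi_t$ and $J_{k,s}$ preserve rank, and

$$m_I(\phi_t(V))=\mathrm e^{-\beta_It}m_I(V),\qquad m_I(V)\le m_I(J_{k,s}(V))\le(1+s)m_I(V).$$

The inequalities hold because a jump adds $s$ times a matrix of rank at most one that is dominated by $V$. A jump therefore changes $b_r$ by at most $K\min(s,1)$, and

$$|\Phi_r(J_{k,s}(V))-\Phi_r(V)|\le K\big(s1_{\{s\le1\}}+s^p1_{\{s>1\}}\big)\Phi_r(V).$$

This bound is $\nu_k$-integrable since $\Gamma_p<\infty$. Hence $\mathcal G\Phi_r$ is continuous on $\{m_r>0\}$ and satisfies $|\mathcal G\Phi_r|\le K\Phi_r$. As $b_r$ is bounded, both functions are continuous at the zeros of $m_r$ as well. Homogeneity is clear.

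Now let $V=U\Theta U^*$ have rank $r$, where $U$ has $r$ orthonormal columns and $\Theta\in\mathbb S_r^{++}$, and put $\Pi=UU^*$. Then $m_I/m_r=(\det U_I)^2$ for $|I|=r$, where $U_I$ consists of the rows indexed by $I$. A jump leaves $\Pi$ and $b_r$ unchanged and multiplies $m_r=\det\Theta$ by $1+s\Pi_{kk}$. Consequently,

$$\frac{\mathcal G\Phi_r}{\Phi_r}=\Big[\sum_k\int\big((1+s\Pi_{kk})^{p/r}-1\big)\nu_k(\mathrm ds)-\frac pr\,b_r\Big]-\kappa\sum_{|I|=r}(\det U_I)^2(\beta_I-b_r)^2.\tag{5.4}$$

Both terms are continuous functions of $\Pi$, which ranges over a compact set. It therefore suffices to show that the bracket is negative wherever the last sum vanishes.

If that sum vanishes, the exterior product of the columns of $U$ is an eigenvector of $\bigwedge^r\mathrm e^{Bt}$ with eigenvalue $\mathrm e^{-b_rt/2}$. The range of $\Pi$ is then invariant under $B$. It has an orthonormal basis $u^1,\dots,u^r$ of eigenvectors of $B$, and $b_r=\sum_l\beta(u^l)$. Moreover,

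$$(1+s\Pi_{kk})^{p/r}\le\prod_{l=1}^r\big(1+s(u^l_k)^2\big)^{p/r}\le\frac1r\sum_{l=1}^r\big(1+s(u^l_k)^2\big)^p.$$

So the bracket in (5.4) is at most $\Gamma_p<0$. □

**Proof of Theorem 4.1.** Let $\Sigma_r$ be the compact set of matrices in $\mathbb S_d^+$ with trace one and rank at most $r$. For $F_1=\Phi_1$, Lemma 5.3 gives $\mathcal GF_1<0$ on $\Sigma_1$.

Suppose that $\mathcal GF_r<0$ on $\Sigma_r$. The compact set $\Sigma_{r+1}\cap\{\mathcal GF_r\ge0\}$ consists of matrices of rank $r+1$, so $\mathcal G\Phi_{r+1}$ is bounded above on it by a negative number. Also, $\mathcal G\Phi_{r+1}\le0$ on $\Sigma_{r+1}$. For large $M$, the function $F_{r+1}=F_r+M\Phi_{r+1}$ thus satisfies $\mathcal GF_{r+1}<0$ on $\Sigma_{r+1}$. By induction and homogeneity, $F=F_d$ satisfies

$$K^{-1}\|V\|^p\le F(V)\le K\|V\|^p,\qquad\mathcal GF\le-2\varepsilon F$$

for some $\varepsilon>0$.

It remains to estimate $\partial_QF$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $V\ge C$, and let $\delta=\min(1,p/d)$. For $|I|=r$, expansion in cofactors gives $|\partial_Qm_I|\le K\lambda_1\cdots\lambda_{r-1}$, while $m_r\ge\lambda_1\cdots\lambda_r$. Hence

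$$|\partial_Q\Phi_r|\le\frac{K\Phi_r}{\lambda_r}\le K\lambda_1^{p-\delta}\lambda_r^{\delta-1}\le K\lambda_1^{p-\delta}.$$

So $\mathcal LF\le-\varepsilon F+K$ on $\{V\ge C\}$. Localization and Fatou's lemma yield

$$EF(V_t)\le\mathrm e^{-\varepsilon t}F(V_0)+K/\varepsilon.\tag{5.5}$$

If $\mu$ is stationary, then $\int(F\wedge n)\,\mathrm d\mu\le\int\big((\mathrm e^{-\varepsilon t}F+K/\varepsilon)\wedge n\big)\mathrm d\mu$. Letting $t\to\infty$ and then $n\to\infty$ gives $\int F\,\mathrm d\mu\le K/\varepsilon$. □

This proof does not use that $C$ is diagonal, and its constants are locally uniform in $C\in\mathbb S_d^{++}$.

#### 5.2.2. Proofs for Section 4.2

**Proof of Theorem 4.3.** (i) Theorem 4.1 and Fatou's lemma give $P(\|V_t\|\to\infty)=0$. Now apply Theorem 3.2(i).

(ii) Different blocks evolve independently, and the exponent $\Gamma$ of a block is at most that of the whole system. It suffices to treat $d=2$. Conjugation by $\operatorname{diag}(1,-1)$ maps solutions to solutions, so we need only consider the positive sign.

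Let $V_{12,0}>0$. By Theorem 4.1, the measures

$$\frac1t\int_0^tP_u(V_0,\cdot)\,\mathrm du\tag{5.6}$$

are tight. By the weak Feller property, every limit point $\mu$ as $t\to\infty$ is stationary. It is carried by $\{V_{12}\ge0\}$ because of (5.2). Lemma 5.2 gives

$$\Lambda\,\mu(V_{12}=0)=\int f\,\mathrm d\mu\le0.$$

Hence every limit point of (5.6) is carried by $\{V_{12}>0\}$.

(iii) Let $u$ attain the maximum defining $\Gamma$. We restrict the process to the block $\{i:\beta_i=\beta(u)\}$, which has at least two elements since all $\gamma_i<0$. We may thus assume that $B=-\frac\beta2I_d$. Put

$$N=\operatorname{tr}V,\qquad U=V/N,\qquad z=m_2(U),\qquad\Psi(X)=\sum_k\psi_k(X_{kk}).$$

The jump $J_{k,s}$ multiplies $N$ by $1+sU_{kk}$ and $m_2(V)$ by $1+sM_{kk}$, where $M=(NV-V^2)/m_2(V)$ satisfies $0\le M\le I_d$ and $\operatorname{tr}M=2$.

The maximum of $\sum_k\psi_k(y_k)$ over probability vectors $y$ is $\Psi(uu^*)=\beta+\Gamma$. We have $\psi_k(2y)<2\psi_k(y)$ whenever $\psi_k(y)>0$. By compactness, $\Psi(M)$ is therefore bounded above by a constant smaller than $2\Psi(uu^*)$. Consequently, there are $\delta,\kappa>0$ such that

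$$\Psi(U)-\beta\ge3\kappa\quad\text{and}\quad2\Psi(U)-\Psi(M)\ge3\kappa\qquad\text{on }\mathcal U=\{V\ge C:\|U-uu^*\|<\delta\}.$$

The drift of $\log N$ is at least $-\beta$, and that of $\log z$ is at most $\beta\operatorname{tr}C/(zN)$. The jumps of both logarithms are bounded in modulus by $2\log(1+s)$. We may thus expand the jump integrals for $N^{-\theta}$ and $z^\theta$ to first order in $\theta$, with a uniform relative error $O(\theta^2)$. For a sufficiently small $\theta\in(0,1/2)$ this gives, on $\mathcal U$,

$$\mathcal LN^{-\theta}\le-2\kappa\theta N^{-\theta},\qquad\mathcal Lz^\theta\le-2\kappa\theta z^\theta+Kz^{\theta-1}/N.$$

Since $V\ge C$, we have $z\ge1/(KN)$, so the last term is at most $KN^{-\theta}$. For large $K_1\ge1$, the function $F=z^\theta+K_1N^{-\theta}$ therefore satisfies $\mathcal LF\le-\kappa\theta F$ on $\mathcal U$. Let $V_0\in\mathcal U$, and let $\tau$ be the exit time from $\mathcal U$. Then $\mathrm e^{\kappa\theta(t\wedge\tau)}F(V_{t\wedge\tau})$ is a non-negative supermartingale, and

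$$E\int_0^\tau F(V_t)\,\mathrm dt\le\frac{F(V_0)}{\kappa\theta}.\tag{5.7}$$

Next we bound the movement of $U$. Its drift has norm at most $K/N\le KF$, and its jumps are

$$\frac{s\,(U^{1/2}e_ke_k^*U^{1/2}-U_{kk}U)}{1+sU_{kk}}.$$

Let $w$ be a unit eigenvector for the largest eigenvalue $\lambda\ge1/d$ of $U$. As $z\ge\lambda(1-\lambda)$, both $U$ and $U^{1/2}$ are within $K\sqrt z$ of $ww^*$. The numerator above vanishes at $U=ww^*$, so the jump has norm at most $K\min(1,s\sqrt z)$. We take $\theta$ so small that $\int_1^\infty s^{2\theta}\nu_k(\mathrm ds)<\infty$ for all $k$. The $\nu_k$-integral of this bound is then at most $Kz^\theta$. By the compensation formula and (5.7),

$$E\sup_{t\le\tau}\|U_t-U_0\|\le KF(V_0).$$

Take $V_0=C+nuu^*$. As $n\to\infty$, we have $U_0\to uu^*$ and $F(V_0)\to0$, whence $P(\tau<\infty)\to0$. The supermartingale is a.s. bounded, so $N_t$ grows exponentially on $\{\tau=\infty\}$. □

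For the next proof we use three results on Markov chains on a locally compact separable metric space ([6], Theorems 6.0.1(iii), 9.0.2 and 13.3.3).

- An irreducible weak Feller chain whose irreducibility measure has a support with non-empty interior is a T-chain.
- An irreducible T-chain is Harris recurrent if, from each initial state, the probability of eventually leaving every compact set is zero.
- An aperiodic Harris recurrent chain with a stationary distribution converges to it in total variation from every initial state.

**Proof of Theorem 4.4.** Let $\mathcal V_+=\{V\ge C:V_{12}>0\}$. By Theorem 4.3(ii), this invariant set carries a stationary distribution $\pi_+$. Write $Y=V-C$ and $r(y)=(C+y)^{1/2}e_1$. A jump of $S^1$ of size $s$ maps $Y=y$ to $j_s(y)=y+s\,r(y)r(y)^*$.

*Step 1: irreducibility.* Take $w_0=\varepsilon(1,1)^*$ with $\varepsilon>0$ so small that $r_0=r(w_0w_0^*)$ is not parallel to $w_0$. At $(w_0,0)$, the derivative of $(w,s)\mapsto j_s(ww^*)$ has range

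$$\{w_0x^*+xw_0^*:x\in\mathbb R^2\}+\mathbb R\,r_0r_0^*=\mathbb S_2.$$

The derivative is therefore also invertible at $(w_0,s_0)$ for some $s_0>0$. By the inverse function theorem with parameters, there are a compact set $W\subset(0,\infty)^2$, a non-empty open set $O\subset\mathbb S_2$ and a $\delta>0$ such that

$$O\subset\big\{\phi_h\big(j_s(x+ww^*)\big):w\in W,\ s>0\big\}\tag{5.8}$$

for all $x\in\mathbb S_2^+$ with $\|x\|<\delta$ and all $0\le h<\delta$.

Fix $Y_0=y$ with $y_{12}>0$. Consider the event that the only jumps in $[0,t]$ are two jumps of $S^1$, at times $t_1<t_2$ and with sizes $s_1,s_2$. It has positive probability, and on it the law of these four variables is equivalent to Lebesgue measure on their range. On this event,

$$Y_t=\phi_{t-t_2}\big(j_{s_2}(\phi_{t_2}(y)+ww^*)\big),\qquad w=\sqrt{s_1}\,\mathrm e^{B(t_2-t_1)}r(\phi_{t_1}(y)).$$

Both entries of $w$ are positive. As $t_2\to\infty$, the ratio $w_2/w_1$ tends to infinity at $t_1=0$, because $\beta_1>\beta_2$. It tends to zero at $t_1=t_2$. By the intermediate value theorem, the map $(t_1,s_1)\mapsto w$ covers $W$ once $t_2$ is large.

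For all large $t$ and every $t_2\in(t-\delta,t)$, (5.8) now shows that the smooth map $(t_1,s_1,s_2)\mapsto Y_t$ covers $O$. A smooth map between spaces of equal dimension sends null sets to null sets. So subsets of $O$ of positive measure have preimages of positive measure. By Fubini's theorem, for all large $t$, $P_t(C+y,\cdot)$ charges every Borel subset of $C+O$ of positive Lebesgue measure. The chain $(V_n)_{n\in\mathbb N}$ on $\mathcal V_+$ is thus irreducible and aperiodic. Being weak Feller, it is a T-chain.

*Step 2: recurrence.* Suppose that, from some $V_0\in\mathcal V_+$, the chain eventually leaves every compact subset of $\mathcal V_+$ with positive probability. The measures $n^{-1}\sum_{k<n}P_k(V_0,\cdot)$ are tight in $\{V\ge C\}$, and any limit point $\mu'$ then charges $\{V_{12}=0\}$. So does $\int_0^1\mu'P_u\,\mathrm du$. But this measure is a limit point of (5.6), contradicting the proof of Theorem 4.3(ii).

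The chain is therefore Harris recurrent and converges to $\pi_+$ in total variation. The distance of $P_t(V_0,\cdot)$ from $\pi_+$ is non-increasing, so convergence holds in continuous time too. The negative sign follows by symmetry. Finally, any stationary distribution splits into invariant parts according to the sign of $V_{12}$, and these are multiples of $\pi_-$, $\pi$ and $\pi_+$. □

**Proof of Theorem 4.5.** By Remark 4.2, $\Gamma_p<0$ for some $p>0$. The bound (5.5) and its consequence for stationary distributions hold uniformly for small $\eta$. This gives existence, by the Krylov–Bogoliubov theorem, and tightness of $(\mu_\eta)$.

Solutions depend pathwise continuously on $(\eta,V_0)$. Indeed, for a fixed noise path, bounded initial values and small $\eta$, they stay during any finite time interval in a common compact subset of $\mathbb S_2^{++}$. The coefficients are Lipschitz there, so Gronwall's inequality applies. Hence every limit point $\mu$ of $(\mu_\eta)$ is stationary for $\eta=0$.

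For $\eta>0$, equation (5.2) becomes

$$V_{12,t}=Z_t\Big(V_{12,0}+\bar\beta\eta\int_0^tZ_u^{-1}\,\mathrm du\Big).$$

The set $\{V_{12}>0\}$ is absorbing. It is reached with positive probability from every state, since $\int_0^TZ_u^{-1}\mathrm du\ge T/\mathrm e$ on $\{S_T\le1\}$. By stationarity, $\mu_\eta(V_{12}>0)=1$.

Under $\mu_\eta$ we thus have $\log V_{12,1}-\log V_{12,0}\ge\log Z_1$. Lemma 5.1 and (5.3) give $\int f\,\mathrm d\mu_\eta\le0$. In the limit, $\int f\,\mathrm d\mu\le0$ and $\mu(V_{12}\ge0)=1$. Lemma 5.2(ii) now gives $\mu(V_{12}>0)=1$. The last assertion follows from Theorem 4.4. □

#### 5.2.3. Proofs for Section 4.3

We begin with a form of the well-known moment recurrence for exponential functionals of Lévy processes (see [3]). Consider one component and drop its index. Let $\rho$ be the image of $\nu$ under $s\mapsto\log(1+s)$, put $g=-\gamma$, and set

$$\varphi(\xi)=Ev^{\mathrm i\xi},\qquad\chi(\xi)=\frac{\mathrm i}{\xi}\int(\mathrm e^{\mathrm i\xi x}-1-\mathrm i\xi x)\,\rho(\mathrm dx),\qquad\xi\neq0.$$

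The function $v^{\mathrm i\xi}$ and its image under the generator of (2.1) are bounded on $[c,\infty)$. That image therefore has stationary mean zero, which gives

$$(g+\chi(\xi))\varphi(\xi)=\beta c\,Ev^{\mathrm i\xi-1}\qquad\text{and, letting }\xi\to0,\qquad\beta c\,Ev^{-1}=g.\tag{5.9}$$

**Verification of Example 4.6.** The first four moments of $\nu_1$ are $0.8$, $0.096$, $0.0192$ and $0.005376$. Thus

$$\int\big((1+s)^4-1\big)\nu_1(\mathrm ds)=3.858176<4\beta_1 .$$

Since $(\nu_2,\beta_2)=(\nu_1,\beta_1)/5$, we have $\Gamma_4<0$. From $s-s^2/2\le\log(1+s)\le s$ we get $0.752\le\psi_1(1)\le0.8$. So Assumption 2.1 holds, and (5.9) gives $Ev_1^{-1}\le0.248/25<0.01$. Also $Ev_2=\beta_2c_2/(\beta_2-0.16)=5$. Therefore

$$Eq_{21}\le E\sqrt{v_2/v_1}\le\sqrt{0.05}<0.225.$$

By concavity, $\psi_k(q)\ge q\psi_k(1)$ for $q\in[0,1]$. It follows that

$$\Lambda\ge\psi_1(1)\big(1-\tfrac45Eq_{21}\big)-0.6\ge0.752\cdot0.82-0.6>0.\qquad\square$$

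**Proof of Theorem 4.7.** Both components have the same $\rho$ and $\chi$. Put

$$b=\tfrac12\int x^2\rho(\mathrm dx)\in(0,\infty),\qquad w=\log(v_1/v_2),\qquad\ell(y)=\log\cosh(y/4).$$

We have $q_{12}q_{21}=1/(4\cosh^2(w/4))$. With $x=\log(1+s)$, this gives

$$\frac{(1+sq_{12})(1+sq_{21})}{1+s}=1+\frac{\sinh^2(x/2)}{\cosh^2(w/4)}=\exp\big(\ell(w+2x)+\ell(w-2x)-2\ell(w)\big).$$

Hence, with $g_j=-\gamma_j$,

$$\Lambda=-\frac{g_1+g_2}{2}+Ek(w),\qquad k=\ell''*T,\qquad T(y)=\int(2x-|y|)^+\rho(\mathrm dx).\tag{5.10}$$

Here $\ell''$ is a Schwartz function with integral $1/2$, and $T\ge0$ has integral $8b$. The Fourier transform $\hat k$ is therefore continuous and integrable, with $\hat k(0)=4b$. By Fourier inversion and independence,

$$Ek(w)=\frac1{2\pi}\int\hat k(\xi)\varphi_1(\xi)\overline{\varphi_2(\xi)}\,\mathrm d\xi.\tag{5.11}$$

As $\xi\to0$, we have $\chi(\xi)=-\mathrm ib\xi+o(\xi)$. Moreover,

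$$\Re\chi(\xi)=\int\Big(x-\frac{\sin\xi x}{\xi}\Big)\rho(\mathrm dx)$$

is continuous and positive for $\xi\ne0$, and tends to $\int x\,\rho(\mathrm dx)>0$ as $|\xi|\to\infty$. So $|g_j+\chi(\xi)|\ge|\chi(\xi)|\ge K^{-1}\min(|\xi|,1)$, and (5.9) yields

$$|\varphi_j(\xi)|\le\frac{Kg_j}{\min(|\xi|,1)}.\tag{5.12}$$

Since $E(v_j^{-1}|\log v_j|)\le KEv_j^{-1/2}\le K\sqrt{g_j}$, (5.9) also yields

$$\varphi_j(\xi)=\frac{g_j+O(|\xi|\sqrt{g_j})}{g_j+\chi(\xi)}.\tag{5.13}$$

Let $\varepsilon=g_1+g_2\to0$. Passing to subsequences, we may assume that $g_j/\varepsilon\to h_j$, where $h_1+h_2=1$. By (5.12), the region $|\xi|>1$ contributes $O(\varepsilon^2)$ to (5.11). On $|\xi|\le1$, substitute $\xi=\varepsilon y$. The integrand is then bounded by $K\min(1,y^{-2})$. For $y\ne0$, (5.13) gives

$$\varphi_j(\varepsilon y)\to\frac{h_j}{h_j-\mathrm iby}.$$

By dominated convergence,

$$\frac{Ek(w)}{\varepsilon}\to\frac{4b}{2\pi}\int\frac{h_1h_2}{(h_1-\mathrm iby)(h_2+\mathrm iby)}\,\mathrm dy=4h_1h_2,$$

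where both sides are zero if $h_1h_2=0$. Together with (5.10), this shows that

$$\Lambda=-\frac{g_1+g_2}{2}+\frac{4g_1g_2}{g_1+g_2}+o(g_1+g_2),$$

which is (4.1). □

**Proof of Corollary 4.8.** Choose distinct $\beta_i$ with $\gamma_i\in(-2\varepsilon,-\varepsilon)$. Then $\Gamma<0$ by Remark 4.2. For small $\varepsilon$, all $\Lambda_{ij}$ are positive by Theorem 4.7. There are $d!/(2^kk!(d-2k)!)$ collections of $k$ disjoint pairs, each with $2^k$ choices of signs. The corresponding distributions from Theorem 4.3(ii) are carried by disjoint sets. □
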